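# Online Prediction with Unbounded Delays and Imperfect Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Many predictions can be checked only long after they are made, and once the delay grows linearly with time, no learner can guarantee vanishing regret. Garrabrant, Soares, and Taylor [GST16] showed that learning survives any delay in one case: if a countable class of experts contains a Bayes-optimal expert, a learner can converge to it. Their guarantee is empty when every expert is slightly wrong, and they left the following problem open:

*Can a learner facing unbounded delays match the best available expert when that expert is not optimal?*

We settle this problem by proving the following results.

- **Matching the Best Expert:** Matching is impossible in general, even if one of two experts is strictly better in every round. It is possible, under arbitrary delays, whenever the best expert wins by a margin. The margin is automatic for classes closed under averaging.
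- **Approximating the Best Expert:** For squared loss, one learner has limiting excess risk at most $4$ times that of every expert in a countable class, under arbitrary delays. The factor $4$ is optimal.

We also study the long-run average error on individual sequences. If the experts' predictions are known in advance, the optimal competitive ratio is exactly $2$, both for linear delays and for arbitrary ones. If they are revealed online, the optimal ratio for absolute loss lies between $3$ and $2e$.

## 1 Introduction

Learning systems are often asked questions whose answers arrive much later. A model trained on small simulations is applied to simulations too large to run. A forecast about the next decade is scored only after thousands of further forecasts have been issued. In such tasks the delay grows with the difficulty of the questions, and no bound on it is available.

The classical theory of prediction with expert advice assumes immediate feedback [Han57, Vov90, LW94, CL06]. Its regret bounds extend to delayed feedback [WO02, JGS13, QK15], and they remain useful while the delay of round $t$ is $o(t)$. Garrabrant, Soares, and Taylor [GST16] asked what can be learned when the delays are unrestricted.

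**Informal Definition 1** (Prediction with Unbounded Delays; see Section 3). An unknown random process generates outcomes $x_1,x_2,\dots$. In round $t$, each of countably many experts either predicts $x_t$ or abstains. The learner sees these predictions and makes its own. The outcome $x_t$ is revealed at an arbitrary later time, or never. The loss is Lipschitz and strongly convex in the prediction.

**Convergence to an Optimal Expert.** [GST16] showed that vanishing regret is impossible in this model. They then gave an algorithm, EvOp, with a different guarantee. If some expert is Bayes-optimal whenever it predicts, and the outcomes it predicts are eventually revealed, then EvOp converges to that expert on those rounds.

**Imperfect Experts.** Exact Bayes optimality is a strong assumption. The theorem of [GST16] says nothing about an expert whose probabilities are always correct to within $0.001$. The authors point out this limitation, and they pose "the problem of converging on the best available forecaster of a subsequence (even if it is not optimal)" [GST16, Section 2].

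> **Question 1.** When can a learner with unbounded delays match the best available expert?

> **Question 2.** When it cannot, how close can it get?

The original motivation for the model, predicting large computations, involves no randomness. There the natural measure is the average loss on the actual sequence.

> **Question 3.** What do unbounded delays cost in long-run average loss?

**Summary of Results.** The answer to Question 1 is negative without further assumptions, and positive once near-ties between distant experts are excluded. The answers to Questions 2 and 3 are constant factors. The upper bounds depend neither on the number of experts nor on how fast the delays grow.

**Roadmap.** Sections 1.1–1.3 describe the results, the proof ideas, and what remains open. Section 2 covers earlier work and Section 3 defines the model. Section 4 develops two general algorithms. Sections 5–7 prove the main theorems.

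### 1.1 Informal Results

#### 1.1.1 Definitions

The *risk* of a prediction is its expected loss given the information available when it is made. Its *excess risk* is the amount by which this exceeds the risk of the Bayes-optimal prediction.

**Informal Definition 2** (Clear Winner; Definition 3). An expert is a *clear winner* if, for each $\delta>0$, it eventually beats by a fixed positive margin all experts whose predictions are $\delta$-far from its own.

The margin can be arbitrarily small and is unknown to the learner. A clear winner can be far from Bayes-optimal.

#### 1.1.2 Our Results

As in [GST16], each comparison with an expert is made on the rounds where it predicts, and we require those outcomes to be revealed eventually.

**Informal Theorem 1** (Matching; Theorems 5.1 and 5.4).

1. For every learner, there is a process in which one of two constant experts is strictly better in every round, and yet, with probability at least $1/3$, the learner's risk exceeds that expert's by at least $1/4$ infinitely often.
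2. One learner converges to every clear winner, under arbitrary delays. In particular, it converges to any asymptotically best expert of a class closed under averaging.

Every Bayes-optimal expert is a clear winner, so the second part contains the main theorem of [GST16]. The next result needs no best expert at all.

**Informal Theorem 2** (Approximation; Theorems 5.2 and 5.4). For squared loss and arbitrary delays:

1. One learner has limiting excess risk at most $4$ times that of each expert. No smaller factor is possible.
2. Among learners that also converge to all clear winners, the optimal factor is $9$.

Theorem 5.2 also gives a guarantee for every loss allowed in [GST16].

For Question 3, the *error* of a sequence of predictions is its limiting mean absolute error, its limiting root mean squared error, or the analogue for any other exponent.

**Informal Theorem 3** (Long-Run Average Error; Theorems 6.1–6.3). Suppose every outcome is eventually revealed.

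1. If the experts' predictions are known in advance, a learner achieves twice the error of the best expert. No smaller factor is possible, even when the delay of round $t$ is only about $\eta t$, for any fixed $\eta>0$.
2. If the predictions are revealed online, every factor above $2e$ is achievable. For absolute loss, no factor below $3$ is.
3. For squared loss and finitely many experts, a learner has vanishing regret on every sequence on which some fixed mixture of the experts does.

One could instead average the excess risk over time. Theorem 7.1 shows that no finite factor is achievable for that criterion.

### 1.2 Technical Overview

**Upper Bounds.** EvOp compares experts in pairs, and it relies on a Bayes-optimal expert winning every comparison by a known margin. Imperfect experts need not do so. We therefore test statements about experts, such as "expert $7$ has excess risk at most $0.01$." In each round, such a statement confines the unknown risk function to a convex set.

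A false statement may fail so rarely that no test detects it, so we cannot identify the true statements. It suffices to make the surviving statements compatible. When finitely many of the sets are far from intersecting, we charge the corresponding statements once the outcome arrives. The total charge is positive for every outcome, while a true statement has nonpositive expected charge. Persistent conflict therefore pushes some participant arbitrarily far down a priority order, while each true statement moves only a bounded distance. The learner picks a point that nearly satisfies a long prefix of this order.

For average error, statements can be checked exactly in hindsight. Enumeration eventually finds an expert of error at most $r$, for each $r$ above the optimum. However, the learner never knows which values of $r$ have settled. We run all values together, and let each level follow the next more ambitious level for as long as it stays within its own distance budget.

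**Lower Bounds.** Most of our lower bounds let the learner settle on a benign process and then insert rare exceptions. Under linear delays, an exception can last for a constant fraction of the elapsed time before the learner sees it.

### 1.3 Open Problems

We do not determine the optimal constant in the second part of Informal Theorem 3. It lies in $[3,2e]$ for absolute loss and in $[2,2e]$ for other exponents. Our guarantees are also asymptotic, and our algorithms are not efficient. It would be useful to obtain rates when the growth of the delays is known.

## 2 Related Work

### 2.1 Related Work on Delayed Feedback

Weinberger and Ordentlich [WO02] determined the effect of a fixed delay on regret. Variable delays are treated in [JGS13, QK15, KVB20], and Mesterharm [Mes05] gives mistake bounds for delayed labels. For finitely many experts and delays $o(t)$, the regret bounds give competitive ratio $1$ in the sense of Section 6. Theorem 6.1 shows that the ratio jumps to at least $2$ as soon as the delays are linear.

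The closest work is [GST16]. We use two of its devices: a test takes a new sample only after its previous sample has been revealed, and infinitely many tests are combined through a penalized maximum. We know of no earlier approximation guarantee for imperfect experts in their model.

### 2.2 Related Work on Aggregation and Adaptation

**Convex Models.** Kosoy [Kos17], building on logical induction [GBC+16], constructs a forecaster that converges to every true member of a countable list of convex sets of measures. Convergence there is in Kantorovich–Rubinstein metrics fixed in advance. Theorem 4.1 has the same form. It differs in that the predicted quantity is revealed at a time for which no bound is known, or never, and its proof is different.

**Priorities.** Ordering hypotheses by nondecreasing priorities and intersecting the longest admissible prefix is a technique of Mehrotra, Velegkas, Yu, and Zhou [MVYZ25, Section 4.1], extending [CP25]. We use their observation that such prefixes stabilize. Selecting the first unrefuted hypothesis goes back to Gold [Gol67].

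**Approximation Factors.** Adapting to an unknown radius by intersecting balls is Lepski's method [Lep90]; see [JOR22] for unknown corruption levels. Our factors $4=2^2$ and $9=3^2$ parallel the factors $2$ and $3$ in density estimation [Yat85, BKM19]. That convexity produces a margin is standard [LBW98].

Hanneke's self-adaptive rule [Han21] compares hypotheses on unlabeled test points to drive the long-run loss to zero. It is the closest precedent for Lemma 4.4 when the optimal error is zero. The shifted geometric grids in Theorem 6.2 come from online bidding [CKNY08].

## 3 Preliminaries and Model

### 3.1 Prediction with Unbounded Delays

Predictions lie in a closed convex set $Y\subseteq\mathbb R^d$. For each outcome $x$, the loss $\ell(x,\cdot)$ is $\kappa$-Lipschitz and $\rho$-strongly convex, with $\rho>0$. These conditions force $\operatorname{diam}Y\le 4\kappa/\rho$, so $Y$ is compact. By *squared loss* we mean $\ell(x,y)=\|x-y\|^2$ with outcomes in $Y$, for which $\rho=2$.

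The filtration $(\mathcal G_t)$ describes the information available when prediction $t$ is made. Outcome $x_t$ is revealed at a time $\sigma_t\in\{t+1,t+2,\dots\}\cup\{\infty\}$. This means that $\{\sigma_t\le s\}\in\mathcal G_s$, and that $x_t$ is $\mathcal G_s$-measurable on this event. We assume nothing else about the joint law.

The experts are $f^1,f^2,\dots$. In round $t$, an expert $f$ either abstains or *speaks* a prediction $f_t\in Y$, in a $\mathcal G_t$-measurable way. Let $D(f)$ be the set of rounds in which it speaks. The learner chooses $p_t\in Y$ from the experts' predictions so far and the revealed outcomes.

The model of [GST16] is the case in which $\mathcal G_t$ is generated by the feedback alone. Our positive results allow additional side information. Among our lower bounds, only those in Theorems 6.2 and 7.1 use it.

**Definition 1** (Checkable Expert). On a given sample path, $f$ is *checkable* if $D(f)$ is infinite and $\sigma_t<\infty$ for all but finitely many $t\in D(f)$.

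**Definition 2** (Risk). Fix $y_0\in Y$. Define

$$R_t(y)=\mathbb E[\ell(x_t,y)-\ell(x_t,y_0)\mid\mathcal G_t],\qquad \Delta_t(y)=R_t(y)-\min_Y R_t,\qquad \varepsilon(f)=\limsup_{t\in D(f)}\Delta_t(f_t).$$

Only differences of risks matter, so the choice of $y_0$ is immaterial. For squared loss, $\Delta_t(y)=\|y-\mu_t\|^2$, where $\mu_t=\mathbb E[x_t\mid\mathcal G_t]$.

**Definition 3** (Clear Winner). On a given sample path, $f$ is a *clear winner* if for every $\delta>0$ there is $c>0$ such that the following holds for all large $t\in D(f)$. Every expert $g$ that speaks in round $t$ with $\|g_t-f_t\|\ge\delta$ satisfies $R_t(g_t)\ge R_t(f_t)+c$.

A class is *closed under averaging* if, for any two of its experts, it contains an expert that predicts their midpoint whenever both speak.

**Lemma 3.1.** An expert $f$ is a clear winner if either of the following holds along $D(f)$:

1. $\Delta_t(f_t)\to0$.
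2. The class is closed under averaging and $R_t(f_t)-\inf_g R_t(g_t)\to0$, where $g$ ranges over the experts speaking in round $t$.

*Proof.* In both cases $R_t((f_t+g_t)/2)\ge R_t(f_t)-o(1)$, uniformly in $g$. By strong convexity, the left side is at most $\frac12R_t(f_t)+\frac12R_t(g_t)-\frac\rho8\|f_t-g_t\|^2$. Hence $R_t(g_t)-R_t(f_t)\ge\frac\rho4\|f_t-g_t\|^2-o(1)$. ∎

### 3.2 Long-Run Average Error

In Sections 4.2 and 6, outcomes and predictions are arbitrary sequences in $[0,1]$. Experts never abstain, and every outcome is eventually revealed. Fix an exponent $a\in[1,\infty)$, and define

$$d_T(u,v)=\Big(\frac1T\sum_{t\le T}|u_t-v_t|^a\Big)^{1/a},\qquad d(u,v)=\limsup_{T\to\infty}d_T(u,v).$$

Both $d_T$ and $d$ satisfy the triangle inequality and are convex in each argument.

**Definition 4** (Competitive Learner). Let $\operatorname{err}(u)=d(u,x)$ and $\mathrm{OPT}=\inf_i\operatorname{err}(f^i)$. A learner is *$C$-competitive* if $\operatorname{err}(p)\le C\cdot\mathrm{OPT}$ on every instance.

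Randomization does not help here. On a fixed instance, Jensen's inequality and the reverse Fatou lemma give $\operatorname{err}(\mathbb Ep)\le\mathbb E\operatorname{err}(p)$, and predicting $\mathbb Ep_t$ is a deterministic strategy.

## 4 Algorithmic Templates

### 4.1 Aggregating Convex Constraints under Delays

Let $K$ be a compact convex subset of a separable Hilbert space, with diameter at most $1$. Let $Z_t\in K$ be a known function of $x_t$, and put $q_t=\mathbb E[Z_t\mid\mathcal G_t]$.

A *constraint* $C$ is a rule that, in each round, either is silent or speaks by announcing a nonempty closed convex set $C_t\subseteq K$. Whether it speaks, and each distance $\operatorname{dist}(z,C_t)$, must be $\mathcal G_t$-measurable. On a given sample path, $C$ is *valid* if $q_t\in C_t$ and $\sigma_t<\infty$ in all but finitely many of the rounds in which it speaks.

**Theorem 4.1.** Given constraints $C^1,C^2,\dots$, Algorithm 1 outputs points $\pi_t\in K$ with the following property. Almost surely, for every valid $C^k$, we have $\operatorname{dist}(\pi_t,C^k_t)\to0$ along the rounds in which $C^k$ speaks.

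For a finite set $S$ of constraints that all speak in round $t$, measure their conflict by

$$\Gamma_t(S)=\min_{z\in K}\sum_{k\in S}\operatorname{dist}(z,C^k_t)^2 .$$

Let $z_t(S)$ be the minimizer of least norm. For $k\in S$, let $v_k$ be the projection of $z_t(S)$ onto $C^k_t$, and let $u_k=z_t(S)-v_k$.

**Lemma 4.2** (Charges). For every $w\in K$:

1. $\sum_{k\in S}\langle u_k,w-v_k\rangle\ge\Gamma_t(S)$.
2. If $w\in C^k_t$, then $\langle u_k,w-v_k\rangle\le0$.

*Proof.* Write $z=z_t(S)$. The gradient of the objective at $z$ is $2\sum_ku_k$, so optimality gives $\sum_k\langle u_k,w-z\rangle\ge0$. Adding $\sum_k\langle u_k,z-v_k\rangle=\Gamma_t(S)$ proves the first part. The second part is the variational inequality for projection onto a convex set. ∎

**Pseudocode.** List pairs $(S_j,m_j)$, $j\ge1$, where $S_j$ is a finite nonempty set of indices and $m_j$ is a positive integer. Let every such pair appear infinitely often. We call the $j$-th entry *test $j$*, and set $\gamma_j=1/(2m_j|S_j|)$. Each test has at most one pending sample.

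> **Algorithm 1.** In round $t$:
>
> 1. If test $j$ has a pending sample $s$ and $x_s$ has been revealed, close the sample. Charge each $k\in S_j$ the amount $\langle u_k,Z_s-v_k\rangle$, with $u_k,v_k$ computed from $S_j$ in round $s$.
> 2. Let $A_{j,k}(N)$ be the total charge to $k$ from the first $N$ samples of test $j$. Give $k$ the priority
> $$P_k(t)=k+\max\Big\{0,\ \max_{j,N}\big[\gamma_j\big(A_{j,k}(N)-\gamma_jN\big)-j\big]\Big\}.$$
> Here $j$ ranges over tests with $k\in S_j$, and $N$ runs up to the number of samples that test $j$ has closed.
> 3. Let $B_t(b)$ be the set of constraints that speak in round $t$ and have $P_k(t)\le b$. Let $b_t$ be the largest $b\in\{1,\dots,t\}$ with $\Gamma_t(B_t(b))\le1/b$. Output $\pi_t=z_t(B_t(b_t))$.
> 4. Each test $j\le t$ with no pending sample takes round $t$ as a sample if all of $S_j$ speak and $\Gamma_t(S_j)>1/m_j$.

Since $P_k(t)\ge k$, we have $B_t(b)\subseteq\{1,\dots,b\}$. In particular, $b=1$ always qualifies in Step 3. Priorities are nondecreasing in $t$.

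**Analysis.** The only probabilistic step is the following lemma.

**Lemma 4.3.** Almost surely, every valid constraint has bounded priority.

*Proof.* Fix a test $j$ and $k\in S_j$. Let $\tau_1,\tau_2,\dots$ be the successive rounds sampled by the test, with $\tau_n=\infty$ if there is no $n$-th sample. These are stopping times. Take $\mathcal G_\infty$ to be the full $\sigma$-field. Define

$$\xi_n=\langle u_k,Z_{\tau_n}-q_{\tau_n}\rangle\,\mathbf 1\{\tau_n<\infty\},$$

with $u_k$ computed in round $\tau_n$. Then $|\xi_n|\le1$ and $\mathbb E[\xi_n\mid\mathcal G_{\tau_n}]=0$. The test waits for its pending outcome before sampling again, so $\xi_n$ is $\mathcal G_{\tau_{n+1}}$-measurable. Thus $(\xi_n)$ is a martingale difference sequence.

By Hoeffding's lemma, $\exp\big(2\gamma_j(\sum_{n\le N}\xi_n-\gamma_jN)\big)$ is a supermartingale in $N$. Put

$$V_{j,k}=\sup_{N\ge0}\ \gamma_j\Big(\sum_{n\le N}\xi_n-\gamma_jN\Big).$$

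Ville's inequality gives $\Pr(V_{j,k}>v)\le e^{-2v}$. So each $V_{j,k}$ is finite almost surely. By Borel–Cantelli, for each $k$ we have $V_{j,k}\le j$ for all but finitely many $j$. Hence, almost surely, $\sup_j(V_{j,k}-j)<\infty$ for every $k$.

The $n$-th charge equals $\xi_n+\langle u_k,q_{\tau_n}-v_k\rangle$. By Lemma 4.2, the second term is nonpositive when $q_{\tau_n}\in C^k_{\tau_n}$, and it is always at most $1$. If $C^k$ is valid, it excludes $q_t$ in only some finite number $M$ of rounds. Since $\gamma_j\le1$,

$$P_k(t)\le k+M+\max\{0,\ \sup\nolimits_j(V_{j,k}-j)\}\qquad\text{for all }t.\qquad∎$$

*Proof of Theorem 4.1.* Fix a path on which Lemma 4.3 holds, and a valid $C^k$ that speaks infinitely often. Fix any integer $b\ge\sup_tP_k(t)$, and let $B=\{i:\sup_tP_i(t)\le b\}$. Priorities are nondecreasing and $P_i(t)\ge i$. Therefore $\{i:P_i(t)\le b\}=B$ for all large $t$.

We claim that $\Gamma_t(B_t(b))\le1/b$ in all sufficiently late rounds in which $C^k$ speaks. Suppose not. Since $B$ is finite, there is a single set $S\subseteq B$ containing $k$ such that, infinitely often, all of $S$ speak and $\Gamma_t(S)>1/b$.

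Choose a test $j$ with $(S_j,m_j)=(S,b)$. Take $j$ so large that $\sigma_t<\infty$ whenever $t\ge j$ and $C^k$ speaks. This test samples only such rounds, so each of its samples is closed. It therefore closes infinitely many samples. By Lemma 4.2,

$$\sum_{i\in S}A_{j,i}(N)\ge N/b=2\gamma_j|S|N\qquad\text{for every }N.$$

So some $i\in S$ has $A_{j,i}(N)-\gamma_jN\ge\gamma_jN$ for infinitely many $N$. Its priority is unbounded, contradicting $S\subseteq B$. This proves the claim.

In all sufficiently late rounds in which $C^k$ speaks, we now have $b_t\ge b$ and $k\in B_t(b_t)$. Hence $\operatorname{dist}(\pi_t,C^k_t)^2\le1/b_t\le1/b$. Since $b$ can be arbitrarily large, the theorem follows. ∎

### 4.2 Nested Tracking Sub-Routine

We now work in the setting of Section 3.2. Fix $\theta>1$, radii $r_k=r_0\theta^{-k}>0$, and $\lambda>(\theta+1)/(\theta-1)$. The input consists of sequences $h^0,h^1,\dots$ in $[0,1]$, where $h^k_t$ becomes available in round $t$.

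> **Algorithm 2.** In round $t$, set $p^k_t=h^k_t$ for $k\ge t$. For $k=t-1,\dots,0$, check whether
> $$\sum_{s<t}|p^k_s-h^k_s|^a+|p^{k+1}_t-h^k_t|^a\le(\lambda r_k)^a\,t .$$
> If so, set $p^k_t=p^{k+1}_t$. Otherwise set $p^k_t=h^k_t$. Output $p_t=p^0_t$.

**Lemma 4.4.** If $d(h^j,h^{j+1})\le r_j+r_{j+1}$ for all $j<k$, then $d(p,h^k)\le\lambda r_k$.

Nothing is assumed about the sequences after $h^k$, and the algorithm does not know $k$.

*Proof.* By induction on $T$, the check ensures that $d_T(p^j,h^j)\le\lambda r_j$ for all $j$ and $T$. For $j<k$, the triangle inequality and the choice of $\lambda$ give

$$d(p^{j+1},h^j)\le(\lambda+1)r_{j+1}+r_j<\lambda r_j .$$

In every round, $p^j_s$ equals $p^{j+1}_s$ or $h^j_s$. So the left side of the check at level $j$ is at most $t\,d_t(p^{j+1},h^j)^a$, and the check passes for all large $t$. Hence $p^0,\dots,p^k$ agree in all but finitely many rounds. ∎

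## 5 Per-Round Guarantees with Imperfect Experts

The lower bounds in this section use squared loss, $Y=[0,1]$, independent binary outcomes, and immediate feedback. They allow the learner to be randomized.

### 5.1 Impossibility of Matching the Best Expert

**Theorem 5.1.** Let the experts be the constants $0$ and $1$. For every learner there is a process in which one expert $f$ has strictly smaller risk than the other in every round, and

$$\Pr\big(R_t(p_t)-R_t(f_t)\ge\tfrac14\text{ for infinitely many }t\big)\ge\tfrac13 .$$

*Proof.* Run the learner on fair coins. On every path, at least one of the series $\sum_t\mathbf 1\{p_t\le\frac12\}/t$ and $\sum_t\mathbf 1\{p_t\ge\frac12\}/t$ diverges. By symmetry, assume that the event $E$ that the first diverges has probability at least $1/2$.

Draw a random set $I$ that contains each $t$ independently with probability $1/(20t)$. Given $I$, let the outcomes be independent, with mean $1$ on $I$ and mean $\frac12+\frac1{40t}$ elsewhere. For every $I$, the expert $f\equiv1$ is strictly better in every round.

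Averaged over $I$, the outcomes are independent with means $\frac12+\delta_t$, where $0<\delta_t\le1/(20t)$. Their relative entropy with respect to fair coins is at most $\sum_t4\delta_t^2<1/50$. By Pinsker's inequality, $E$ has probability at least $2/5$ under the averaged law.

The event $t\in I$ is independent of everything that determines $p_t$ and the earlier rounds. By Lévy's conditional Borel–Cantelli lemma, almost surely on $E$ there are infinitely many $t\in I$ with $p_t\le\frac12$. By Fubini's theorem, this happens with probability at least $1/3$ for some fixed $I$. For that $I$, each such round has $R_t(p_t)-R_t(1)=(1-p_t)^2\ge\frac14$. ∎

In these rounds $x_t=1$, so the realized losses also differ by at least $1/4$.

### 5.2 The Optimal Approximation Factor

**Theorem 5.2.** There is a learner such that, for every process, almost surely every checkable expert $f$ satisfies

$$\limsup_{t\in D(f)}\|p_t-f_t\|^2\le\frac2\rho\,\varepsilon(f).$$

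For squared loss, this learner satisfies

$$\limsup_{t\in D(f)}\Delta_t(p_t)\le4\,\varepsilon(f).\tag{1}$$

No learner satisfies (1) with a constant smaller than $4$, even for two constant experts.

#### Necessity of the Factor 4

**Lemma 5.3** (Rare Exceptions). Let $\alpha\in(0,1)$ and $\beta\in[0,1]$. Suppose $p_t\to y^*$ almost surely when all outcomes have mean $\alpha$. Then there is an infinite set $I$ such that, when the means are $\beta$ on $I$ and $\alpha$ elsewhere, $p_t\to y^*$ along $I$ almost surely.

*Proof.* Suppose $t_1<\dots<t_n$ have been chosen. The law with mean $\beta$ in these rounds and $\alpha$ elsewhere is absolutely continuous with respect to the original law. So $p_t\to y^*$ almost surely under it. Choose $t_{n+1}>t_n$ with $\Pr(|p_{t_{n+1}}-y^*|>2^{-n})\le2^{-n}$. This probability depends only on the means before round $t_{n+1}$, so subsequent changes do not affect it. Take $I=\{t_1,t_2,\dots\}$ and apply Borel–Cantelli. ∎

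*Proof of Theorem 5.2 (Lower Bound).* Take the experts $f\equiv\frac12$ and $g\equiv\frac14$, and suppose (1) holds with constant $C$. When all means are $\frac14$, we have $\varepsilon(g)=0$, so $p_t\to\frac14$. Apply Lemma 5.3 with $\beta=\frac34$. In the resulting process, $\varepsilon(f)=\frac1{16}$ and $\limsup_t\Delta_t(p_t)\ge\frac14$. Hence $C\ge4$. ∎

#### Sufficiency of the Factor 4

We apply Theorem 4.1 to the risk function itself. Let $\mathcal K$ be the set of $\kappa$-Lipschitz, $\rho$-strongly convex functions on $Y$ that vanish at $y_0$. It is convex, and by the Arzelà–Ascoli theorem it is compact in the supremum norm.

Take a dense sequence $(y_n)$ in $Y$, and define $\Phi(R)=c_0\,(2^{-n}R(y_n))_{n\ge1}\in\ell_2$. Choose $c_0>0$ so that $K=\Phi(\mathcal K)$ has diameter at most $1$. The map $\Phi$ is affine, continuous, and injective. By compactness, its inverse is uniformly continuous.

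We identify $\mathcal K$ with $K$, and put $Z_t=\ell(x_t,\cdot)-\ell(x_t,y_0)$, so that $q_t=R_t$. Algorithm 1 then outputs functions $\pi_t\in\mathcal K$ that approach every valid constraint in the supremum norm.

**The Algorithm.** Run Algorithm 1 on the following constraints, for all $i$ and all positive rationals $r,\delta,c$:

$$C^{i,r}_t=\{R\in\mathcal K:\ R(f^i_t)\le R(y)+r\ \text{ for all }y\in Y\},$$

$$C^{i,\delta,c}_t=\{R\in\mathcal K:\ R(f^j_t)\ge R(f^i_t)+c\ \text{ for all speaking }f^j\text{ with }j\le t,\ \|f^j_t-f^i_t\|\ge\delta\}.$$

These sets are closed and convex. A constraint is silent when $f^i$ abstains or when its set is empty. The second family is needed only in Section 5.3. The learner predicts $\hat y_t=\arg\min_Y\pi_t$.

*Proof of Theorem 5.2 (Upper Bound).* Let $f=f^i$ be checkable, and take a rational $r>\varepsilon(f)$. Then $C^{i,r}$ is valid and speaks in all large rounds of $D(f)$. By strong convexity and Theorem 4.1, along $D(f)$,

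$$\frac\rho2\|f_t-\hat y_t\|^2\le\pi_t(f_t)-\pi_t(\hat y_t)\le r+o(1).\tag{2}$$

Letting $r\downarrow\varepsilon(f)$ proves the first statement. For squared loss, $\rho=2$, so both $\|\hat y_t-f_t\|$ and $\|f_t-\mu_t\|$ have limit superior at most $\sqrt{\varepsilon(f)}$. The triangle inequality gives (1). ∎

### 5.3 Matching Clear Winners

**Theorem 5.4.** There is a learner such that, for every process, almost surely:

1. $\|p_t-f_t\|\to0$ along $D(f)$, for every checkable clear winner $f$.
2. For squared loss, $\limsup_{t\in D(f)}\Delta_t(p_t)\le9\,\varepsilon(f)$ for every checkable $f$.

No learner satisfying the first part satisfies the second with a constant smaller than $9$.

Since the loss is Lipschitz, the first part implies $|\ell(x_t,p_t)-\ell(x_t,f_t)|\to0$ along $D(f)$. This is the form of convergence used in [GST16].

*Proof (Lower Bound).* Take the experts $f\equiv\frac14$ and $g\equiv\frac34$, and a small $\zeta>0$. When all means are $\frac12+\zeta$, the expert $g$ is a clear winner, so $p_t\to\frac34$. Apply Lemma 5.3 with $\beta=0$. In the resulting process, $\varepsilon(f)\le(\frac14+\zeta)^2$ and $\limsup_t\Delta_t(p_t)\ge\frac9{16}$. Let $\zeta\to0$. ∎

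*Proof (Upper Bound).* Compute $\pi_t$ as in Section 5.2. Among the speaking experts with index at most $t$, copy one that minimizes $\pi_t(f^j_t)$. If there is none, predict $y_0$. For any expert $f$ and all large $t\in D(f)$,

$$\pi_t(p_t)\le\pi_t(f_t).\tag{3}$$

Let $f=f^i$ be a checkable clear winner, and fix a rational $\delta>0$. For some rational $c>0$, the constraint $C^{i,\delta,c}$ is valid and speaks in all large rounds of $D(f)$. Eventually $\pi_t$ is within $c/3$ of it in the supremum norm. Then every candidate $f^j_t$ at distance at least $\delta$ from $f_t$ has $\pi_t(f^j_t)\ge\pi_t(f_t)+c/3$. By (3), no such candidate is chosen. This proves the first part.

For the second part, take a rational $r>\varepsilon(f)$. Strong convexity, (3), and (2) give

$$\|p_t-\hat y_t\|^2\le\pi_t(p_t)-\pi_t(\hat y_t)\le r+o(1).$$

Thus each of $\|p_t-\hat y_t\|$, $\|\hat y_t-f_t\|$, and $\|f_t-\mu_t\|$ is at most $\sqrt r+o(1)$. Add them and let $r\downarrow\varepsilon(f)$. ∎

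## 6 Long-Run Average Error with Imperfect Experts

We use the setting of Section 3.2. The upper bounds allow arbitrary finite delays. The lower bounds use only *$\eta$-linear delays*, meaning $\sigma_t=\lceil(1+\eta)t\rceil$ for a fixed $\eta>0$.

In the lower bounds, $T_1,T_2,\dots$ are large integers with $T_{n+1}>(1+\eta)T_n$ and $T_{n+1}/T_n\to\infty$. No outcome from the interval $(T_n,(1+\eta)T_n]$ is revealed during that interval.

### 6.1 Experts Known in Advance

**Theorem 6.1.** Suppose the learner knows the sequences $f^1,f^2,\dots$ from the start. Then there is a $2$-competitive learner. For every $\eta>0$ there are two experts for which no learner is $C$-competitive with $C<2$ under $\eta$-linear delays.

*Proof (Lower Bound).* Let $I_n$ be the set of rounds in $(T_n,(1+\eta)T_n]$. The union of these sets has upper density $\beta=\eta/(1+\eta)$. Let $f^1\equiv0$. Let $f^2$ equal $\frac12$ on each $I_n$ and $0$ elsewhere.

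Choose $\delta\in(0,1)$ with $2(1-\delta)>C$. Outcomes outside the sets $I_n$ are $0$. The learner's predictions on $I_n$ depend only on outcomes before $I_n$. If their average is at most $\delta$, set all outcomes in $I_n$ to $1$. Otherwise set them to $0$. In either case $f^2$ is off by exactly $\frac12$ on $I_n$, so $\mathrm{OPT}\le\frac12\beta^{1/a}$.

If outcome $1$ is used infinitely often, Jensen's inequality gives $\operatorname{err}(p)\ge(1-\delta)\beta^{1/a}>C\cdot\mathrm{OPT}$. Otherwise $\operatorname{err}(f^1)=0$, while $\operatorname{err}(p)\ge\delta\beta^{1/a}>0$. ∎

*Proof (Upper Bound).* List all triples $(i,r,n)$ with $i,n\in\mathbb N$ and $r$ a positive rational. A sequence $y\in[0,1]^{\mathbb N}$ *satisfies* the triple if $d_T(f^i,y)\le r$ for all $T\ge n$. The triple is *refuted* once $x_1,\dots,x_T$ have been revealed for some $T\ge n$ with $d_T(f^i,x)>r$. Every triple that $x$ does not satisfy is eventually refuted.

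**The Algorithm.** In round $2^j$, for $j\ge0$, take the first $j$ unrefuted triples. Find the longest prefix of them that some sequence satisfies simultaneously, and let $y^j$ be such a sequence. In rounds $2^j\le t<2^{j+1}$, predict $\bar y^j_t$, where

$$\bar y^j=\frac{y^0+\dots+y^j}{j+1}.$$

**Analysis.** Fix a rational $r>\mathrm{OPT}$, and a triple $(i,r,n)$ that $x$ satisfies. Eventually $x$ also satisfies every unrefuted triple preceding it. So there is $j_0$ such that $y^j$ satisfies $(i,r,n)$ for all $j\ge j_0$. By convexity, for all $T\ge n$ and all $J$,

$$d_T(\bar y^J,f^i)\le r+\frac{j_0}{J+1}.$$

Fix $m$, and let $2^J\le T<2^{J+1}$ with $J\ge m$. The rounds before $2^{J-m}$ make up at most a $2^{-m}$ fraction of the first $T$ rounds. For $J-m\le j\le J$, the sequences $\bar y^j$ and $\bar y^J$ differ by at most $m/(J+1)$ in every coordinate. Hence

$$d_T(p,\bar y^J)\le2^{-m/a}+\frac m{J+1}.$$

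Let $T\to\infty$ and then $m\to\infty$. We obtain $d(p,f^i)\le r$, so $\operatorname{err}(p)\le2r$. Finally, let $r\downarrow\mathrm{OPT}$. ∎

### 6.2 Experts Revealed Online

**Theorem 6.2.** Suppose the learner sees the predictions $f^i_t$ only in round $t$. For every $C>2e$ there is a $C$-competitive learner. For $a=1$, no learner is $C$-competitive with $C<3$, even with finitely many binary experts, binary outcomes, and $\eta$-linear delays.

*Proof (Lower Bound).* Fix $0<C<C'<3$ and an integer $L>3/(3-C')$. The experts are $f^0,\dots,f^{L-1}$. Outside the episodes described below, all outcomes and all expert predictions equal $1$.

**1. One Episode.** An episode of scale $m$ has up to $L$ stages, and none of its outcomes is revealed while it lasts. Stage $k\in\{0,\dots,L-1\}$ has $4\cdot3^km$ rounds. In it, $f^j$ predicts $0$ if $j\le k$ and $1$ otherwise. Let $w_k$ be the sum of $1-p_t$ over stage $k$, assuming that this stage is reached. Let $W_k=\sum_{i<k}w_i$.

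The adversary has $L$ options. *Option $k$* ends the episode after stage $k$. It sets the outcomes of all earlier stages to $1$. In stage $k$, it uses outcome $1$ on the quarter of the rounds with the smallest $p_t$, and outcome $0$ on the rest.

Under option $k$, expert $f^k$ loses $3^km$, and every later expert loses $3^{k+1}m$. Thus

$$f^j\text{ loses at most }3^jm\qquad\text{for every }j\ge k.\tag{4}$$

The chosen quarter contributes at least $w_k/4$ to $w_k$. So the learner loses at least $W_k+3^{k+1}m-w_k/2$.

We claim that some option $k$ makes the learner lose more than $C'3^km$. Otherwise $w_k\ge2W_k+2(3-C')3^km$ for every $k$, which gives

$$\frac{W_{k+1}}{3^{k+1}}\ge\frac{W_k}{3^k}+\frac23(3-C')m .$$

Summing over $k$ yields $W_L>2\cdot3^Lm$. This is impossible, because all stages together have fewer than $2\cdot3^Lm$ rounds.

**2. Repeating the Episode.** Choose $\zeta\in(0,\eta]$ with $C'/(1+\zeta)>C$, and put $s=\zeta/(2\cdot3^L)$. After round $T_n$, run an episode of scale $\lfloor sT_n\rfloor$, using an option given by the claim. The episode ends by round $(1+\zeta)T_n$, so none of its outcomes is revealed during it.

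Let $k$ be the largest option used infinitely often. By (4) and $T_{n+1}/T_n\to\infty$, we have $\operatorname{err}(f^k)\le3^ks$. Evaluating at the ends of the episodes that use option $k$ gives $\operatorname{err}(p)\ge C'3^ks/(1+\zeta)>C\cdot\mathrm{OPT}$. ∎

*Proof (Upper Bound).* For each $r>0$, define a sequence $h^{[r]}$ as follows. List all pairs $(i,n)$. Call a pair refuted once the revealed outcomes show that $d_T(f^i,x)>r$ for some $T\ge n$. Let $h^{[r]}_t=f^i_t$, where $(i,n)$ is the first pair that is unrefuted in round $t$. If $r>\mathrm{OPT}$, this pair eventually stops changing and is never refuted. In that case $\operatorname{err}(h^{[r]})\le r$.

Run Algorithm 2 with $\theta=e$, some $r_0>1$, and $h^k=h^{[r_k]}$. Whenever $r_k>\mathrm{OPT}$, the triangle inequality through $x$ verifies the hypothesis of Lemma 4.4. Hence the output has error at most $(\lambda+1)r_k$.

Now run $M$ copies, with $r_0=e^{1/M},e^{2/M},\dots,e$, and predict the average of their outputs. If $\mathrm{OPT}=0$, every copy has error $0$. Otherwise, consider the smallest radius above $\mathrm{OPT}$ in each copy. These radii are the $M$ points of the grid $\{e^{n/M}:n\in\mathbb Z\}$ in $(\mathrm{OPT},e\cdot\mathrm{OPT}]$. By convexity,

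$$\operatorname{err}(p)\le(\lambda+1)\cdot\frac1M\sum_{j=1}^Me^{j/M}\cdot\mathrm{OPT}.$$

As $M\to\infty$ and $\lambda\downarrow\frac{e+1}{e-1}$, the factor tends to $\frac{2e}{e-1}(e-1)=2e$. ∎

### 6.3 Vanishing Regret When a Fixed Mixture Has It

Take $a=2$ and finitely many experts. For a probability vector $w$, let $f^w=\sum_iw_if^i$. Define the average regret by

$$\operatorname{reg}_T(u)=d_T(u,x)^2-\min_wd_T(f^w,x)^2,\qquad\operatorname{reg}(u)=\limsup_{T\to\infty}\operatorname{reg}_T(u).$$

Let $r^*=\inf_w\operatorname{reg}(f^w)\in[0,1]$. In the counterexample to vanishing regret in [GST16], the best predictor in hindsight keeps changing. The next theorem shows that this is the only obstacle when competing with mixtures.

**Theorem 6.3.** Even with experts revealed online, there is a learner with $\operatorname{reg}(p)\le20\sqrt{r^*}$ on every instance.

*Proof.* Let $r_k=2^{1-k}$. Define $h^k$ as in the previous proof, now using pairs $(w,n)$ with $w$ rational. A pair is refuted once the revealed outcomes show that $\operatorname{reg}_T(f^w)>r_k^2$ for some $T\ge n$. The function $w\mapsto\operatorname{reg}(f^w)$ is Lipschitz. So if $r_k^2>r^*$, then $h^k$ eventually coincides with a mixture $f^w$ satisfying $\operatorname{reg}(f^w)\le r_k^2$.

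Let $g^T$ be the Euclidean projection of $(x_1,\dots,x_T)$ onto the convex set of mixtures. The Pythagorean inequality gives $d_T(f^w,g^T)^2\le\operatorname{reg}_T(f^w)$ for every $w$. Therefore $d(h^j,h^{j+1})\le r_j+r_{j+1}$ whenever $r_{j+1}^2>r^*$.

Run Algorithm 2 with $\theta=2$ and $\lambda=4$. By Lemma 4.4, $d(p,h^k)\le4r_k$ whenever $r_k^2>r^*$. Squared loss is $2$-Lipschitz on $[0,1]$, so for these $k$,

$$\operatorname{reg}(p)\le r_k^2+8r_k\le10r_k .$$

If $r^*=0$, let $k\to\infty$. Otherwise choose $k$ with $\sqrt{r^*}<r_k\le2\sqrt{r^*}$. ∎

## 7 Impossibility for Average Excess Risk

Section 5 controls the excess risk in each round, and Section 6 controls the average realized loss. We finish by showing that the average excess risk admits no finite approximation factor. We use squared loss and binary outcomes.

**Theorem 7.1.** For every learner there is a process with two experts, in which all outcomes are eventually revealed, such that one expert $f$ has $\frac1T\sum_{t\le T}\Delta_t(f_t)\to0$, while

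$$\Pr\Big(\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Delta_t(p_t)\ge\frac1{72}\Big)\ge\frac12 .$$

*Proof.* Let $L_n=1+\lfloor\log_3n\rfloor$ and $T_n=4^nL_n$. Episode $n$ starts after round $T_n$ and has at most $L_n$ phases, each of $4^n$ rounds. All outcomes in a phase equal one fresh coin, which is revealed when the phase ends. During a phase, the two experts predict $\frac23$ and $\frac13$. Outside the phases, both predict $0$, and the outcome is $0$ and is revealed immediately.

A process is specified by giving each potential phase one of two types.

- In a *regular* phase the coin has mean $\frac23$. The episode then continues with probability $\frac12$ if the coin is $1$, and with probability $1$ if it is $0$.
- In a *terminal* phase the coin has mean $\frac13$, and the episode stops.

An episode always stops after $L_n$ phases. For any assignment of types, the expert $f$ predicting $\frac23$ is Bayes-optimal except in at most one phase per episode. For $T_n<T\le T_{n+1}$, its average excess risk is therefore at most $2\cdot4^n/T_n\to0$.

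Now draw the types independently and uniformly. Each coin value then occurs together with continuing with probability $\frac16$, and together with stopping with probability $\frac13$. This law is symmetric in the two coin values. So the mirror-image construction, which exchanges the coin values and favors the expert predicting $\frac13$, gives the learner's observations exactly the same law.

Under this law, episode $n$ reaches its last phase with probability $3^{-(L_n-1)}\ge1/n$, independently over $n$. Almost surely, infinitely many episodes therefore have the full length $T_n$. Since $(p-\frac23)^2+(p-\frac13)^2\ge\frac1{18}$, each such episode has

$$\sum_t(p_t-\tfrac23)^2\ge\frac{T_n}{36}\qquad\text{or}\qquad\sum_t(p_t-\tfrac13)^2\ge\frac{T_n}{36}.$$

By symmetry, assume that the first alternative occurs infinitely often with probability at least $\frac12$. By Fubini's theorem, the same holds for some fixed assignment of types in the original construction. For that process, the learner's total excess risk in each such episode is at least $T_n/36-4^n$. Dividing by $2T_n$ completes the proof. ∎
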